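# A SHORT PROOF OF THE WEAK CONSISTENCY OF EXTREME VALUE ESTIMATORS IN $C[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Haan and Lin (2003) showed that the index function, the normalizing functions and the exponent measure can be estimated consistently from i.i.d. continuous processes in the domain of attraction of a max-stable process. They assume that the marginal distribution functions are continuous and increasing and that the paths are positive with positive probability. We give a short proof under the same assumptions. Beyond the known characterization of the domain of attraction, its tools are Chebyshev's inequality, a doubling argument and dominated convergence. The rank-based estimator of the exponent measure has discontinuous atoms, so its consistency is stated and proved in a space larger than $C[0,1]$; in general this cannot be avoided.

*AMS subject classifications.* Primary 60G70; secondary 62G32.
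*Key words and phrases.* Moment estimator, exponent measure, uniform consistency.

## 1. Introduction

Continuous max-stable processes were described by Giné, Hahn and Vatan (1990), and their domains of attraction by de Haan and Lin (2001). The basic statistical result in this setting is the consistency theorem of de Haan and Lin (2003); a textbook account is in de Haan and Ferreira (2006), Chapter 10. Einmahl and Lin (2006) obtained asymptotic normality of the marginal estimators under stronger conditions, and Drees, de Haan and Turkman (2018) carried these results over to discretely sampled paths. This note gives a simpler proof of the consistency theorem, which is restated as Theorem 2.1.

The setting is as follows. Let $\xi_1,\xi_2,\dots$ be i.i.d. in $C[0,1]$, and let the distribution function $F_t$ of $\xi_1(t)$ be continuous and increasing for each $t$. Put $U_t(s)=F_t^{\leftarrow}(1-1/s)$ for $s>1$. We assume that

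$$\frac{\max_{i\le n}\xi_i(t)-U_t(n)}{a_t(n)}\ \xrightarrow{d}\ \eta(t)\qquad\text{in } C[0,1],\tag{1.1}$$

where $a_t(n)$ is positive and continuous in $t$, and $P\{\eta(t)\le x\}=\exp\{-(1+\gamma(t)x)^{-1/\gamma(t)}\}$ with $\gamma\in C[0,1]$. Write $a_t(s)=a_t([s])$, $\|f\|=\sup_t|f(t)|$ and

$$C^+=\{f\in C[0,1]: f\ge0,\ f\not\equiv0\},\qquad S_c=\{f\in C^+:\|f\|\ge c\},$$

$$\zeta_i(t)=\frac1{1-F_t(\xi_i(t))},\qquad h_g(x)=\frac{x^g-1}{g},\qquad h_0(x)=\log x .$$

We quote one result from extreme value theory. It defines the measure to be estimated and is also the starting point of the original proof.

**PROPOSITION 1.1** [de Haan and Lin (2001), Theorems 2.4 and 2.10]. *Assume* (1.1).

(i) *The $\zeta_i$ are random elements of $C^+$. There is a measure $\nu$ on $C^+$, the exponent measure, which is finite on each $S_c$ and satisfies $\nu(bA)=\nu(A)/b$ for $b>0$, such that for each $c>0$ the measures $\nu_s=sP\{\zeta_1/s\in\cdot\}$ restricted to $S_c$ converge weakly to $\nu$ restricted to $S_c$, as $s\to\infty$.*

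(ii) *As $s\to\infty$, uniformly in $t$ and locally uniformly in $x>0$,*

$$\frac{U_t(sx)-U_t(s)}{a_t(s)}\to h_{\gamma(t)}(x),\qquad \frac{a_t(sx)}{a_t(s)}\to x^{\gamma(t)}.\tag{1.2}$$

The original proof keeps every approximation uniform in $t$. It uses a Skorohod construction and Prokhorov distances for the tail empirical distribution functions, limits for power sums of order statistics with variable exponents, uniform two-sided inequalities of Potter and Drees type, and an integral representation of $U_t$.

We need none of these. After passing to a subsequence, we fix the sample point and follow a single sequence $t_n\to t$. The problem is then deterministic and one-dimensional. The empirical quantile function converges pointwise, and the log-moments converge by dominated convergence, for which a crude one-sided bound is enough. Along the same sequence, monotonicity shows that all $n$ estimated paths are uniformly close to the true standardized paths, once $[0,\infty]$ is given a bounded metric. This handles both estimators of $\nu$ together, with no separate treatment of large paths.

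The individual devices are known. From de Haan and Lin (2003) we keep the envelope $\|\zeta_i\|$ and the view of the estimated paths as monotone transforms of the data. They also use sequences $t_n\to t$ in an analytic lemma; for this technique see Resnick (1987), Section 0.1. Treating estimators as functionals of the tail quantile function follows Drees (1998). Extracting almost surely convergent subsequences is standard; Vidagbandji, Berred, Bertelle and Amanton (2026) apply it to empirical quantile functions in another extreme value problem. Doubling arguments are classical in regular variation [Bingham, Goldie and Teugels (1987)]. What is new is the arrangement, which makes the uniform expansions unnecessary.

## 2. Result

In addition to the conditions of Section 1, assume

$$p:=P\Big\{\inf_t\xi_1(t)>0\Big\}>0.\tag{2.1}$$

Let $k=k(n)<n$ be positive integers, put $s_n=n/k$, and let $\xi_{1,n}(t)\le\dots\le\xi_{n,n}(t)$ be the order statistics at $t$. The marginal estimators, due to Dekkers, Einmahl and de Haan (1989), are built from

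$$M_n^{(j)}(t)=\frac1k\sum_{i=0}^{k-1}\Big(\log\frac{\xi_{n-i,n}(t)}{\xi_{n-k,n}(t)}\Big)^j,\qquad j=1,2.$$

They are

$$\hat\gamma_n^+=M_n^{(1)},\qquad \hat\gamma_n^-=1-\frac12\Big(1-\frac{(M_n^{(1)})^2}{M_n^{(2)}}\Big)^{-1},\qquad \hat\gamma_n=\hat\gamma_n^++\hat\gamma_n^-,$$

$$\hat U_t=\xi_{n-k,n}(t),\qquad \hat a_t=\xi_{n-k,n}(t)\,\hat\gamma_n^+(t)\,(1-\hat\gamma_n^-(t)).$$

We call them *defined at $t$* if $\xi_{n-k,n}(t)>0$ and $M_n^{(2)}(t)>M_n^{(1)}(t)^2$. In that case $\hat\gamma_n^+(t)$ and $\hat a_t$ are positive.

Let $G(g,z)=\{(1+gz)\vee0\}^{1/g}$, with $G(0,z)=e^z$ and with $0^{1/g}=\infty$ for $g<0$. This function is continuous from $\mathbb R^2$ to $[0,\infty]$ and nondecreasing in $z$, and $G(g,h_g(x))=x$. Consider the nondecreasing maps from $\mathbb R$ to $[0,\infty]$

$$H^{(1)}_{n,t}(y)=G\Big(\hat\gamma_n(t),\ \frac{y-\hat U_t}{\hat a_t}\vee\frac{-1}{\hat\gamma_n^+(t)}\Big),\qquad H^{(2)}_{n,t}(y)=\frac{k}{\#\{j\le n:\xi_j(t)>y\}}.$$

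The standardized paths and their two estimates are

$$X_i(t)=\zeta_i(t)/s_n,\qquad \hat X_i^{(l)}(t)=H^{(l)}_{n,t}(\xi_i(t)),\qquad l=1,2.$$

The estimators of $\nu$, which go back to de Haan and Resnick (1993) and Huang (1992) respectively, are

$$\hat\nu_n^{(l)}=\frac1k\sum_{i=1}^n\delta_{\hat X_i^{(l)}},\qquad l=1,2.$$

Both kinds of estimated path can take the value $\infty$, and those of the second kind can jump. So let $\mathbb F_2$ be the set of all functions $[0,1]\to[0,\infty]$, and $\mathbb F_1$ the subset of continuous ones, with the metric

$$d(f,f')=\sup_t|\psi(f(t))-\psi(f'(t))|,\qquad \psi(x)=\frac{x}{1+x},\quad\psi(\infty)=1.$$

On bounded functions $d$ induces the uniform topology. The set $C^+$ is open in $\mathbb F_1$, which is closed in $\mathbb F_2$, and we regard $\nu$ as a measure on either space. If the marginal estimators are defined at every $t$, they are continuous, and so $\hat X_i^{(1)}\in\mathbb F_1$.

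We take the probability space to be complete, so that suprema over $t$ of jointly measurable functions are random variables. Statements about $\hat\nu_n^{(2)}$ refer to outer probability.

**THEOREM 2.1.** *Assume the conditions of Section* 1 *and* (2.1), *and let $k\to\infty$, $k/n\to0$. With probability tending to one the marginal estimators are defined at every $t$. With $\gamma^+=\gamma\vee0$ and $\gamma^-=\gamma\wedge0$,*

$$\|\hat\gamma_n^+-\gamma^+\|\xrightarrow{P}0,\qquad\|\hat\gamma_n^--\gamma^-\|\xrightarrow{P}0,\qquad\|\hat\gamma_n-\gamma\|\xrightarrow{P}0,\tag{2.2}$$

$$\sup_t\Big|\frac{\hat U_t-U_t(n/k)}{a_t(n/k)}\Big|\xrightarrow{P}0,\qquad \sup_t\Big|\frac{\hat a_t}{a_t(n/k)}-1\Big|\xrightarrow{P}0.\tag{2.3}$$

*For $l=1,2$,*

$$\Delta_n^{(l)}:=\max_{i\le n}d(\hat X_i^{(l)},X_i)\xrightarrow{P}0,\tag{2.4}$$

*and for every Borel set $E\subset\mathbb F_l$ with $\inf_{f\in E}\|f\|>0$ and $\nu(\partial E)=0$, the boundary being taken in $\mathbb F_l$,*

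$$\hat\nu_n^{(l)}(E)\xrightarrow{P}\nu(E).\tag{2.5}$$

**REMARK 2.2.** Relations (2.2) and (2.3) are (2.11)–(2.15) of de Haan and Lin (2003). Their (2.16) and (2.17) assert weak convergence of the estimators restricted to $S_c$, which they interpret in their Remark 2.2 as convergence in probability on continuity sets. This is the form of (2.5). Since $C^+$ is open in $\mathbb F_1$, the case $l=1$ contains their (2.16) as written.

For $l=2$ the space has to be enlarged. A path $\hat X_i^{(2)}$ takes finitely many values, so it lies in $C^+$ only if it is constant. Hence $\hat\nu_n^{(2)}$ gives no mass to $\{f\in S_1:\max f-\min f>\varepsilon\}$. This is a $\nu$-continuity set in $C^+$ for all but countably many $\varepsilon$, and it has positive $\nu$-measure for small $\varepsilon$ unless $\nu$ lives on the constants. Thus their (2.17) fails in general if read literally in $C^+$, and (2.5) is its corrected form.

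**REMARK 2.3.** Section 3 uses only that $[0,1]$ is a compact metric space. It applies to any such index set for which the conclusions of Proposition 1.1 hold. For compact subsets of $\mathbb R^d$, see Ferreira and de Haan (2014).

## 3. Proof

We need one probabilistic and one analytic lemma. Continuity of $F_t$ gives $F_t(U_t(y))=1-1/y$. So $\zeta_i(t)$ is standard Pareto, and for $y>1$

$$\zeta_i(t)>y\ \Longrightarrow\ \xi_i(t)>U_t(y)\ \Longrightarrow\ \zeta_i(t)\ge y.\tag{3.1}$$

Put

$$\bar\nu_n=\frac1k\sum_{i=1}^n\delta_{X_i},\qquad N_{n,t}(x)=\frac1k\,\#\{i\le n:\xi_i(t)>U_t(s_nx)\}\quad (s_nx>1).$$

**LEMMA 3.1.** (a) *If $A\subset S_c$ is a Borel set, then $\bar\nu_n(A)=\nu_{s_n}(A)+o_P(1)$. In particular, $\bar\nu_n(A)\xrightarrow{P}\nu(A)$ if $A$ is a $\nu$-continuity set, and $\bar\nu_n(A)\le\nu(A)+o_P(1)$ if $A$ is closed.*

(b) *For each $x>0$, $\ \sup_t|N_{n,t}(x)-1/x|\xrightarrow{P}0$.*

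(c) *There is a constant $K\ge1$ such that, with probability tending to one, $N_{n,t}(x)\le Kx^{-1/3}$ for all $t$ and all $x\ge1$.*

PROOF. For measurable $\varphi\ge0$, independence gives

$$E\int\varphi\,d\bar\nu_n=\int\varphi\,d\nu_{s_n},\qquad \operatorname{Var}\int\varphi\,d\bar\nu_n\le\frac1k\int\varphi^2\,d\nu_{s_n}.\tag{3.2}$$

Part (a) follows from Chebyshev's inequality, Proposition 1.1(i) and the portmanteau theorem.

For (b), fix $0<\varepsilon<x$. The closed sets

$$W_\delta=\Big\{f\in S_x:\ \sup_{|t-\tau|\le\delta}|f(t)-f(\tau)|\ge\varepsilon\Big\}$$

decrease to the empty set as $\delta\downarrow0$. Choose $\delta$ with $\nu(W_\delta)\le\varepsilon$, and a finite $\delta$-net of $[0,1]$. If $\tau$ is a point of the net within $\delta$ of $t$, then by (3.1)

$$\bar\nu_n\{f(\tau)>x+\varepsilon\}-\bar\nu_n(W_\delta)\ \le\ N_{n,t}(x)\ \le\ \bar\nu_n\{f(\tau)>x-\varepsilon\}+\bar\nu_n(W_\delta).$$

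By (a), $\bar\nu_n(W_\delta)\le\varepsilon+o_P(1)$. Also $\bar\nu_n\{f(\tau)>y\}\xrightarrow{P}1/y$, because $\zeta_1(\tau)$ is standard Pareto. The net is finite and $\varepsilon$ is arbitrary, so (b) follows.

For (c), note that $B=\sup_{s>0}\nu_s(S_1)$ is finite, since $\nu_s(S_1)\le s$ and $\nu_s(S_1)$ converges. Moreover $\nu_s(S_x)=\nu_{sx}(S_1)/x\le B/x$. Hence $\varphi(f)=\|f\|^{1/3}1_{S_1}(f)$ satisfies

$$\int\varphi\,d\nu_s\le\int\varphi^2\,d\nu_s\le B+\int_1^\infty By^{-3/2}\,dy=3B.$$

By (3.2), $\int\varphi\,d\bar\nu_n\le K:=3B+1$ with probability tending to one. On that event $N_{n,t}(x)\le\bar\nu_n(S_x)\le Kx^{-1/3}$ for all $t$ and $x\ge1$. □

If $s>1/p$, then $F_t(0)\le1-p<1-1/s$, so $U_t(s)>0$ for all $t$. For such $s$ put $r_t(s)=a_t(s)/U_t(s)$.

**LEMMA 3.2.** (a) *$r_t(s)\to\gamma^+(t)$ uniformly in $t$, as $s\to\infty$.*

(b) *There is a constant $C$ such that, for all large $s$,*

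$$\log\frac{U_t(sx)}{U_t(s)}\le C\,r_t(s)\,x^{1/8}\qquad\text{for all } t\text{ and all } x\ge1.$$

PROOF. (a) Put $w=1/r$. It suffices to show that $w_{\tau_m}(\sigma_m)\to1/\gamma^+(t)\in(0,\infty]$ whenever $\tau_m\to t$ and $\sigma_m\to\infty$. Let $g=\gamma(t)$. For $0<x<1$ and large $\sigma$,

$$w_\tau(\sigma)=\frac{U_\tau(\sigma)-U_\tau(\sigma x)}{a_\tau(\sigma)}+\frac{a_\tau(\sigma x)}{a_\tau(\sigma)}\,w_\tau(\sigma x).\tag{3.3}$$

Along $(\tau_m,\sigma_m)$ the first term tends to $-h_g(x)$, which increases to $1/\gamma^+(t)$ as $x\downarrow0$. The second term is positive. This settles the case $g\le0$, and gives the lower bound when $g>0$.

Let $g>0$ and $J=\{\tau:\gamma(\tau)\ge g/2\}$. By (1.2) and (3.3) with $x=1/2$, there is $\sigma_0>1/p$ such that

$$w_\tau(\sigma)\le1+2^{-g/4}\,w_\tau(\sigma/2),\qquad\tau\in J,\ \sigma\ge2\sigma_0 .$$

On $J\times[\sigma_0,2\sigma_0]$ the function $w$ is bounded. Indeed, $U_\tau(\sigma)$ is at most a fixed quantile of $\|\xi_1\|$, and only finitely many of the positive continuous functions $a_\cdot(n)$ occur. Iterating the inequality shows that $w$ is bounded on $J\times[\sigma_0,\infty)$, say by $L$. Since eventually $\tau_m\in J$, the second term of (3.3) has upper limit at most $Lx^g$. Letting $x\downarrow0$ gives the upper bound.

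(b) By (a) and (1.2), uniformly in $t$,

$$\frac{U_t(2s)}{U_t(s)}=1+r_t(s)\,\frac{U_t(2s)-U_t(s)}{a_t(s)}\to2^{\gamma^+(t)},\qquad\text{and hence}\qquad\frac{r_t(2s)}{r_t(s)}\to2^{\gamma^-(t)}\le1 .$$

So there is a constant $C_1$ such that, for all large $s$ and all $t$,

$$\log\frac{U_t(2s)}{U_t(s)}\le C_1r_t(s),\qquad r_t(2s)\le2^{1/8}r_t(s).$$

Adding the increments over $s,2s,4s,\dots$ yields

$$\log\frac{U_t(sx)}{U_t(s)}\le C_1r_t(s)\sum_{0\le j\le\log_2x}2^{j/8}\le C\,r_t(s)\,x^{1/8}.\qquad\square$$

PROOF OF THEOREM 2.1.

*Step 1: reduction to one sequence of time points.* Count an error as infinite wherever the estimator concerned is not defined. To prove (2.2)–(2.4), it is enough to find in every subsequence a further subsequence along which they hold almost surely.

By Lemma 3.1 and a diagonal choice, we may therefore assume that two things hold almost surely. First, the convergence in Lemma 3.1(b) holds for all rational $x>0$, and hence for all $x>0$ by monotonicity. Second, the bound in Lemma 3.1(c) holds for all large $n$. Fix such a sample point.

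If one of the suprema in (2.2)–(2.4) did not tend to zero, the corresponding error would stay away from zero at some points $t_n$, along a subsequence. By compactness we could take $t_n\to t$. So it suffices to show that the errors at $t_n$ tend to zero whenever $t_n\to t$.

In Steps 2 and 3, all estimators are evaluated at $t_n$, and $\gamma,\gamma^\pm$ denote the values at $t$. Abbreviate $U=U_{t_n}$, $N=N_{n,t_n}$, $a_n=a_{t_n}(s_n)$ and $r_n=a_n/U(s_n)$. Then $\gamma(t_n)\to\gamma$, and for every $x>0$

$$N(x)\to\frac1x,\qquad\frac{U(s_nx)-U(s_n)}{a_n}\to h_\gamma(x),\qquad r_n\to\gamma^+ .\tag{3.4}$$

*Step 2: the marginal estimators.* For $0<u\le1$ let $q_n(u)=\xi_{n-[ku],n}(t_n)$. By counting,

$$q_n(u)>U(s_nx)\iff N(x)>u.\tag{3.5}$$

If $0<x<1/u<y$, then (3.4) and (3.5) give $U(s_nx)<q_n(u)\le U(s_ny)$ eventually. Letting $x$ and $y$ approach $1/u$, we get

$$R_n(u):=\frac{q_n(u)-U(s_n)}{a_n}\to h_\gamma(1/u).$$

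The case $u=1$ is the assertion about $\hat U$. It also gives $q_n(1)/U(s_n)=1+r_nR_n(1)\to1$, so $q_n$ is eventually positive. Since $r_n\to\gamma^+$,

$$\ell_n(u):=\frac1{r_n}\log\frac{q_n(u)}{U(s_n)}=\frac{\log(1+r_nR_n(u))}{r_n}\to h_{\gamma^-}(1/u).$$

(For $\gamma>0$ the limit is $\gamma^{-1}\log u^{-\gamma}=h_0(1/u)$. For $\gamma\le0$ use $r_n\to0$.)

To dominate $\ell_n$, take $x=(K/u)^3$. For large $n$ and all $u$ we have $N(x)\le u$, and so $q_n(u)\le U(s_nx)$ by (3.5). Lemma 3.2(b) now gives

$$\ell_n(1)\le\ell_n(u)\le C(K/u)^{3/8}.$$

The right side is square integrable on $(0,1)$, and $\ell_n(1)\to0$. By dominated convergence,

$$\frac{M_n^{(j)}}{r_n^{\,j}}=\int_0^1(\ell_n(u)-\ell_n(1))^j\,du\ \to\ m_j:=\int_0^1h_{\gamma^-}(1/u)^j\,du,\qquad j=1,2,$$

where

$$m_1=\frac1{1-\gamma^-},\qquad m_2=\frac2{(1-\gamma^-)(1-2\gamma^-)}.$$

As $m_2>m_1^2$, the estimators are eventually defined at $t_n$. Furthermore,

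$$\hat\gamma_n^+\to\gamma^+m_1=\gamma^+,\qquad\hat\gamma_n^-\to1-\frac12\Big(1-\frac{m_1^2}{m_2}\Big)^{-1}=\gamma^-,$$

$$\frac{\hat a_{t_n}}{a_n}=\frac{q_n(1)}{U(s_n)}\cdot\frac{M_n^{(1)}}{r_n}\cdot(1-\hat\gamma_n^-)\to1 .$$

This proves (2.2) and (2.3), and shows that with probability tending to one the estimators are defined at every $t$.

*Step 3: the estimated paths.* For $l=1,2$ and every $x>0$,

$$H^{(l)}_{n,t_n}(U(s_nx))\to x.\tag{3.6}$$

For $l=2$ the left side is $1/N(x)$. For $l=1$, Step 2 and (3.4) give

$$\frac{U(s_nx)-\hat U_{t_n}}{\hat a_{t_n}}\to h_\gamma(x).$$

This limit exceeds $\lim(-1/\hat\gamma_n^+)=-1/\gamma^+\in[-\infty,0)$. So the truncation in $H^{(1)}$ is eventually inactive, and the left side of (3.6) tends to $G(\gamma,h_\gamma(x))=x$.

Now take any indices $i_n\le n$. Passing to a subsequence, we may assume that $X_{i_n}(t_n)\to z\in[0,\infty]$. If $x>z$, then eventually $\xi_{i_n}(t_n)\le U(s_nx)$ by (3.1). Monotonicity of $H^{(l)}_{n,t_n}$ and (3.6) give $\limsup\hat X^{(l)}_{i_n}(t_n)\le x$. In the same way, $\liminf\hat X^{(l)}_{i_n}(t_n)\ge x$ if $0<x<z$. Hence $\hat X_{i_n}^{(l)}(t_n)\to z$, and

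$$\psi(\hat X^{(l)}_{i_n}(t_n))-\psi(X_{i_n}(t_n))\to0.$$

This proves (2.4).

*Step 4: the exponent measure.* We return to the full sequence and to convergence in probability. Let $E$ be as in (2.5), with $\|f\|\ge c>0$ on $E$, and put

$$D_\delta=\{f\in C^+:\ d(f,E)\le\delta,\ d(f,\mathbb F_l\setminus E)\le\delta\}.$$

These sets are closed in $C^+$, lie in $S_{c/2}$ for small $\delta$, and decrease to $\partial E\cap C^+$ as $\delta\downarrow0$. Hence $\nu(D_\delta)\to0$.

If $\Delta_n^{(l)}\le\delta$ and exactly one of $X_i$, $\hat X_i^{(l)}$ belongs to $E$, then $X_i\in D_\delta$. So by (2.4) and Lemma 3.1(a), with probability tending to one,

$$|\hat\nu_n^{(l)}(E)-\bar\nu_n(E\cap C^+)|\le\bar\nu_n(D_\delta)\le\nu(D_\delta)+\delta .$$

The boundary of $E\cap C^+$ in $C^+$ is contained in $\partial E$. Therefore $\bar\nu_n(E\cap C^+)\xrightarrow{P}\nu(E)$, again by Lemma 3.1(a). Letting $\delta\downarrow0$ gives (2.5). □
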